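# Online Learning for Non-monotone Revenue Maximization: Optimal Ratios under Changing Response Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study online revenue maximization over a down-closed convex set when the users' response to investment changes from round to round. Revenue maximization is the real-world application of Zhang et al. (2022), but their objective is DR-submodular only when it is monotone. Once its conversion rate varies, no deterministic algorithm keeps a positive approximation ratio. We determine the optimal ratio for general submodular revenues. If the conversion probabilities are concave in the investment and at most $H$, it equals
$$\kappa(H)=\max_{0\le\theta\le1}(1-\theta H)(1-e^{-\theta}),\qquad \kappa(1)=0.1993\ldots$$
First, we present **Drop-RFW**, which attains $\kappa(H)$-regret $O(\sqrt T)$ with one online linear oracle, stochastic gradients, and no knowledge of the response curves. Next, **Drop-Mono** attains the ratio $3-2\sqrt2$ from one exact gradient at the played point, and **Drop-DG** attains the same ratio for arbitrary DR-submodular functions of the responses. Finally, we prove that exceeding $\kappa(H)$ requires exponentially many oracle calls to the feasible set, and is Unique-Games-hard for explicit packing polytopes. Against an adversary who sees the current action, the optimal ratio is $(1-H)(1-1/e)$. Hence randomizing the action helps exactly when $H>1/e$.

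## 1 Introduction

Continuous DR-submodular functions model diminishing returns, and revenue maximization on a social network is a standard reason to study the non-monotone ones (Soma and Yoshida, 2017; Thang and Srivastav, 2021). A seller spends a share $x_i$ of a budget $B$ on user $i$, who then becomes an advocate with probability $1-(1-p)^{Bx_i}$. The revenue is a non-monotone submodular function of the set of advocates.

In the online problem, the seller commits to an allocation before the revenue function of the round is known. Zhang et al. (2022) gave the **Meta-MFW** algorithm, with $1/e$-regret $O(\sqrt T)$ for DR-submodular rewards over a down-closed convex set. They applied it to
$$f_t(\mathbf x)=\sum_{i}\sum_{j\ne i}w^t_{ij}\,\big(1-(1-p)^{Bx_i}\big)(1-p)^{Bx_j},\tag{1}$$
where the weights change with $t$ and the conversion rate $p$ is fixed.

However, (1) is never both non-monotone and DR-submodular. Wherever an investment is harmful, the objective is convex in that investment (Proposition 1). The experiments of Zhang et al. use parameters in the monotone range, so their theorems do cover those runs. For one fixed and known $p$, the non-monotone range is also easy to handle: take the conversion probabilities as the variables. When $p$ changes with $t$, this substitution changes too, and the reduction fails. This leads to our question:

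> *What fraction of the best fixed allocation's revenue can an online learner earn when the response to investment also changes?*

We answer it exactly. Our algorithm cancels each proposed investment independently with a fixed probability, which we call *dropout*. After playing, it runs Frank-Wolfe *in reverse* on the retention probabilities, lowering those of the users whose marginal revenue is positive. This sweep produces the feedback for a single linear oracle.

Our contributions are the following.

1. We develop **Drop-RFW**, which has $\kappa(H)$-regret $O(\sqrt T)$ for submodular revenues with unknown concave responses. The responses may differ across users and rounds. Without dropout, the algorithm achieves the ratio $(1-H)(1-1/e)$ even if the adversary sees the action.
2. We obtain the ratio $3-2\sqrt2\approx0.1716$ in two harder settings: one gradient per round (**Drop-Mono**), and a general DR-submodular function of the responses (**Drop-DG**).
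3. We prove that both ratios of **Drop-RFW** are optimal. For $H=1$, the hard instances give every user the response $1-(1-p_t)^{Bx}$, so varying the scalar $p_t$ is the only change of response they need.

### 1.1 Related Work

**DR-submodular Setting:** The ratio $1/e$ originates in measured continuous greedy (Feldman et al., 2011). Thang and Srivastav (2021) and Zhang et al. (2022) brought it online. Lu et al. (2026) obtained it with one gradient per round, using the upper-linearization framework of Pedramfar and Aggarwal (2024), which our reductions also follow. The online ratio was raised to $4/9$ by Aggarwal and Lu (2026) and to $2\sqrt3-3$ by Aggarwal and Du (2026). Chen et al. (2027) characterized the optimal offline ratio. These results extend to a fixed known response by the substitution above. Theorem 4 shows that they cannot extend to changing responses.

**Beyond DR-submodularity:** Bian et al. (2020) give composition rules under which objectives such as (1) are continuous submodular. Such functions admit a $1/2$-approximation over a box (Niazadeh et al., 2020). We know of no earlier constant ratio for non-monotone revenues with changing responses over general down-closed convex sets.

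**Techniques:** Subsampling is an established remedy for non-monotonicity (Feldman et al., 2017), and it yields the constant $3-2\sqrt2$ for a knapsack constraint in Amanatidis et al. (2020). The expression $(1-H)(1-1/e)$ appears as a correlation-gap bound in Chekuri and Livanos (2021). **Drop-DG** uses the double greedy chains of Buchbinder et al. (2015), and the ordered two-chain comparison behind the ratio $4/9$ (Aggarwal and Lu, 2026; Chen et al., 2027, Appendix A). It learns the order by the subgradient method for submodular minimization (Hazan and Kale, 2012). Our multi-scale distribution on ordered pairs is in the spirit of Alon et al. (2007), and its martingale analysis follows Drucker (2013).

**Table 1:** Ratios with $\widetilde O(\sqrt T)$ regret over a down-closed convex set. Query counts are per round.

| Method | Rewards | Ratio | Queries | Proved optimal |
|---|---|---|---|---|
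| Zhang et al. (2022) | DR-submodular | $1/e$ | $T^{3/2}$ | no |
| Aggarwal and Du (2026) | DR-submodular | $2\sqrt3-3$ | $1$ | no |
| **Drop-RFW** | revenue, changing responses | $\kappa(H)$ | $O(nT^{3/2})$ | yes |
| **Drop-RFW**, $\theta=1$ | same, action-aware adversary | $(1-H)(1-1/e)$ | $O(nT^{3/2})$ | yes |
| **Drop-Mono** | revenue, changing responses | $3-2\sqrt2$ | $1$ | no |
| **Drop-DG** | composite, changing responses | $3-2\sqrt2$ | $O(nT^{3/2})$ | no |

## 2 Preliminaries

**Notation:** The product $\odot$, the minimum $\wedge$, the positive part $[\cdot]_+$ and vector inequalities are coordinatewise. The norm $\|\cdot\|$ is Euclidean. We write $\mathbf x|_{i\leftarrow r}$ for $\mathbf x$ with coordinate $i$ replaced by $r$. A vector $\boldsymbol\xi\sim\mathrm{Ber}(\boldsymbol\pi)$ has independent $\{0,1\}$ entries with means $\pi_i$. The feasible set $\mathcal C\subseteq[0,1]^n$ is nonempty, compact and convex, with diameter at most $D$. It is down-closed: $\mathbf 0\le\mathbf y\le\mathbf x\in\mathcal C$ implies $\mathbf y\in\mathcal C$.

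**DR-Submodularity:** A $C^1$ function $F:[0,1]^n\to\mathbb R_+$ is DR-submodular if $\mathbf u\le\mathbf u'$ implies $\nabla F(\mathbf u)\ge\nabla F(\mathbf u')$. An example is the multilinear extension $F(\mathbf u)=\mathbb E\,h(S)$ of a nonnegative submodular set function $h$, where $S$ contains each $i$ independently with probability $u_i$.

**Revenue and Composite Objectives:** A *response* is a concave, nondecreasing $C^1$ function $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$. A *composite objective* is
$$f(\mathbf x)=F(\boldsymbol\psi(\mathbf x)),\qquad \boldsymbol\psi(\mathbf x)=(\psi_1(x_1),\dots,\psi_n(x_n)),$$
where $F$ is nonnegative and DR-submodular and the $\psi_i$ are responses. It is a *revenue objective with ceiling $H\in(0,1]$* if $F$ is a multilinear extension and every $\psi_i\le H$. In (1), $h$ is a cut function.

**Proposition 1** (Proof in Appendix A). *If the responses are $C^2$ with $\psi_i'>0>\psi_i''$, as in (1), then a revenue objective is DR-submodular if and only if it is nondecreasing.*

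**Problem Settings and $\alpha$-regret:** In round $t$ the learner plays $\mathbf y_t\in\mathcal C$, earns $f_t(\mathbf y_t)$, and may then query $f_t=F_t\circ\boldsymbol\psi_t$. It is not told $F_t$ or $\boldsymbol\psi_t$. Its $\alpha$-regret is
$$\mathcal R_\alpha(T)=\mathbb E\Big[\alpha\max_{\mathbf o\in\mathcal C}\sum_{t=1}^Tf_t(\mathbf o)-\sum_{t=1}^Tf_t(\mathbf y_t)\Big].$$
An *oblivious* adversary fixes all the $f_t$ in advance. An *adaptive* adversary may use everything that happened before round $t$. An *action-aware* adversary also sees $\mathbf y_t$.

**Online Linear Oracle:** Our oracle $\mathcal E$ is online gradient ascent on $\mathcal C$ (Zinkevich, 2003). With step size $\eta$, its outputs satisfy $\sum_t\langle\mathbf g_t,\mathbf o-\mathbf x_t\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\|\mathbf g_t\|^2$ for every feedback sequence and every $\mathbf o\in\mathcal C$. If $\mathbb E\|\mathbf g_t\|^2\le Z^2$, we take $\eta=D/(Z\sqrt T)$ and obtain
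$$\mathbb E\max_{\mathbf o\in\mathcal C}\sum_{t=1}^T\langle\mathbf g_t,\mathbf o-\mathbf x_t\rangle\le DZ\sqrt T.\tag{2}$$

## 3 Algorithms and Main Results

### 3.1 Online Revenue Maximization with Changing Responses

We begin with the reason a new algorithm is needed.

**Proposition 2** (Proof in Appendix A). *Let $\mathcal C=\{\mathbf x\in\mathbb R^3_+:x_1+x_2+x_3\le1\}$ and $\alpha>0$. There are four values of $p$ such that an action-aware adversary, using (1) with one undirected edge per round, forces $\mathcal R_\alpha(T)=\Omega(T)$ on every algorithm.*

An oblivious adversary can predict the actions of a deterministic learner. In particular, **Meta-MFW** with exact gradients and gradient-ascent oracles has no positive ratio here.

The difficulty is that a tiny investment can convert a user whose conversion destroys revenue. Shrinking the investment does not protect against a steep response, but cancelling it does. Algorithm 1 therefore keeps each investment with probability $\theta$.

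The feedback needs care as well. A tangent line to $\psi_i$ gives a valid upper bound only when it is multiplied by a nonnegative number, so only the positive parts of the gradients are usable. The reverse sweep in line 6 moves only the coordinates with positive marginal revenue. The revenue it removes then pays for these positive parts.

> **Algorithm 1: Dropout Reverse Frank-Wolfe (Drop-RFW)**
>
> **Input:** oracle $\mathcal E$, $\theta\in(0,1]$, integers $K,L$, and $\delta=\theta/K$.
>
> 1. **for** $t=1,\dots,T$ **do**
> 2. &emsp;Receive $\mathbf x=\mathbf x_t$ from $\mathcal E$. Play $\mathbf y_t=\boldsymbol\xi_t\odot\mathbf x$, where $\boldsymbol\xi_t\sim\mathrm{Ber}(\theta\mathbf 1)$.
> 3. &emsp;Set $\boldsymbol\pi^{(0)}=\theta\mathbf 1$.
> 4. &emsp;**for** $k=0,\dots,K-1$ **do**
> 5. &emsp;&emsp;For each $i$, let $\hat d_i^{(k)}$ and $\hat e_i^{(k)}$ be averages of $L$ independent samples of $x_i\widetilde\partial_if_t\big((\boldsymbol\xi\odot\mathbf x)|_{i\leftarrow Ux_i}\big)$ and $\widetilde\partial_if_t\big((\boldsymbol\xi\odot\mathbf x)|_{i\leftarrow x_i}\big)$, respectively. Here $\boldsymbol\xi\sim\mathrm{Ber}(\boldsymbol\pi^{(k)})$ and $U$ is uniform on $[0,1]$.
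> 6. &emsp;&emsp;For each $i$, set $\pi_i^{(k+1)}=\pi_i^{(k)}-\delta\,\mathbb 1\{\hat d_i^{(k)}>0\}$.
> 7. &emsp;Feed $\mathbf g_t=\sum_{k=0}^{K-1}\delta(1+\delta)^{-k-1}[\hat{\mathbf e}^{(k)}]_+$ to $\mathcal E$.

All played and queried points lie below $\mathbf x_t$, so they are feasible.

**Assumption 1.** *On $[0,1]^n$, every reward satisfies $f_t\le M_1$ and $\|\nabla f_t\|\le G$.*

**Assumption 2.** *A query at $\mathbf x$ returns $\widetilde\nabla f_t(\mathbf x)=(\widetilde\partial_if_t(\mathbf x))_i$. Conditionally on the past and on the query, it has mean $\nabla f_t(\mathbf x)$ and mean squared error at most $\sigma^2$.*

**Theorem 1** (Proof in Appendix B). *Let the $f_t$ be revenue objectives with ceiling $H$, chosen by an adaptive adversary. Put $\alpha=(1-\theta H)(1-e^{-\theta})$ and $V=\sqrt{G^2+\sigma^2}$. Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathcal R_\alpha(T)\le DV\sqrt{nT}+\frac{M_1T}{2K}+\frac{2nVT}{\sqrt L}.$$
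*For $\theta=1$, the bound also holds against an action-aware adversary.*

**Remark 1.** With $K=\lceil\sqrt T\rceil$, $L=T$ and the best $\theta$, the $\kappa(H)$-regret is $O(\sqrt T)$. No smoothness constant enters.

**Remark 2.** The derivative of $\alpha$ in $\theta$ has the sign of $1+1/H-e^\theta-\theta$. For $H\le1/e$ the best choice is $\theta=1$. For $H>1/e$ it is the root of $e^\theta+\theta=1+1/H$, and $\kappa(H)>(1-H)(1-1/e)$. At $H=1$ this root is $0.4428\ldots$

### 3.2 One-shot Online Revenue Maximization

Algorithm 1 makes many queries in each round. We now allow only one exact gradient, observed at the played point. This suffices for a sweep with a single step, because a user's marginal revenue does not depend on whether that user was dropped.

> **Algorithm 2: One-shot Dropout (Drop-Mono)**
>
> **Input:** oracle $\mathcal E$ and $\theta\in(0,1]$.
>
> 1. **for** $t=1,\dots,T$ **do**
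> 2. &emsp;Receive $\mathbf x_t$ from $\mathcal E$. Play $\mathbf y_t=\boldsymbol\xi_t\odot\mathbf x_t$, where $\boldsymbol\xi_t\sim\mathrm{Ber}(\theta\mathbf 1)$.
> 3. &emsp;Feed $\mathbf g_t=\boldsymbol\xi_t\odot[\nabla f_t(\mathbf y_t)]_+/(1+\theta)$ to $\mathcal E$.

**Theorem 2** (Proof in Appendix C). *Let the $f_t$ be revenue objectives with ceiling $H$, chosen obliviously. Under Assumption 1, Algorithm 2 satisfies $\mathcal R_\alpha(T)\le DG\sqrt T$ for $\alpha=\theta(1-\theta H)/(1+\theta)$.*

**Remark 3.** The choice $\theta=\sqrt2-1$ gives $\alpha\ge3-2\sqrt2$ for every $H$.

### 3.3 Online Maximization of Composite Objectives

Composite objectives include all revenue objectives and all nonnegative DR-submodular functions. Plain dropout can fail for them. A function such as $F(u)=u(1-u)$ vanishes at both ends of its range, so the learner must also try intermediate investments.

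Let $\theta=\sqrt2-1$, so that $2\theta+\theta^2=1$. For each user, a copy of Hedge maintains a distribution $\mu_i$ on the uniform grid $\Gamma\subset[0,1]$ with step $1/\lceil\sqrt T\rceil$. Given $\mathbf x\in\mathcal C$, let $\nu_i$ be the law of the following investment:

- $0$ with probability $\theta$;
- $x_i$ with probability $\theta$;
- $R\wedge x_i$, where $R\sim\mu_i$, with probability $\theta^2$.

Let $\nu=\bigotimes_i\nu_i$. We write $\nu_i(A)$ for the mean of a function $A$ under $\nu_i$, and similarly for $\mu_i$.

The feedback comes from two chains. Fix an order of the coordinates and a point $\mathbf X$. Let $\mathbf X^{i,-}$ and $\mathbf X^{i,+}$ agree with $\mathbf X$ on the coordinates before $i$, and equal $0$ and $1$, respectively, on all others. The *chain increments* are
$$A_i(r)=f(\mathbf X^{i,-}|_{i\leftarrow r})-f(\mathbf X^{i,-}),\qquad B_i(r)=f(\mathbf X^{i,+}|_{i\leftarrow r})-f(\mathbf X^{i,+}).\tag{3}$$
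To any pair $(A_i,B_i)$ we associate the loss
$$\mathcal L_i(r)=\mathbb E_{Y\sim\nu_i}\big[(A_i(r)-A_i(Y))\mathbb 1\{r\ge Y\}+(B_i(r)-B_i(Y))\mathbb 1\{r<Y\}\big].\tag{4}$$
A suitable order depends on the unknown responses, so an inner loop learns it in each round.

> **Algorithm 3: Dropout Double Greedy (Drop-DG)**
>
> **Input:** oracle $\mathcal E$ and $n$ copies of Hedge on $\Gamma$.
>
> 1. **for** $t=1,\dots,T$ **do**
> 2. &emsp;Receive $\mathbf x=\mathbf x_t$ and $\mu_1,\dots,\mu_n$. Play $\mathbf y_t\sim\nu$. Set $\mathbf w^1=\mathbf 0$.
> 3. &emsp;**for** $j=1,\dots,T$ **do**
> 4. &emsp;&emsp;Order the coordinates by nondecreasing $w_i^j$. Draw a fresh $\mathbf X\sim\nu$, and form $A_i^j,B_i^j$ for $f_t$ by (3).
> 5. &emsp;&emsp;Let $w_i^{j+1}$ be the projection of $w_i^j+\nu_i(B_i^j)/(G\sqrt T)$ onto $[0,1]$.
> 6. &emsp;Let $A_i,B_i$ be the averages over $j$. Define $\mathcal L_i$ by (4), and set $c_i=[A_i'(x_i)]_+$.
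> 7. &emsp;Feed $\mathbf c$ to $\mathcal E$. Feed the reward $\Phi_i(r)=\mathcal L_i(r\wedge x_i)+c_i[x_i-r]_+$ to the $i$-th Hedge.

The increments are needed only at the points $r\wedge x_i$ with $r\in\Gamma$. A round therefore uses $O(nT^{3/2})$ exact value and gradient queries in the cube.

**Theorem 3** (Proof in Appendix D). *Let the $f_t$ be composite objectives, chosen obliviously. Under Assumption 1, Algorithm 3 satisfies*
$$\mathcal R_{3-2\sqrt2}(T)\le DG\sqrt{nT}+nG\sqrt T\big(1+\sqrt{\ln|\Gamma|}\big).$$

**Remark 4.** By Theorem 4 below, the optimal ratio for composite objectives lies between $3-2\sqrt2=0.1715\ldots$ and $\kappa(1)=0.1993\ldots$ We do not claim that Theorems 2 and 3 are tight.

## 4 Hardness Results

We give the learner unlimited computation and a complete description of $f_t$ after round $t$. It accesses $\mathcal C$ through an oracle that receives a differentiable concave function on $\mathbb R^n$ and returns a maximizer over $\mathcal C$. This covers linear maximization and projection, and hence membership and separation. The oracle's tie-breaking is part of the instance. The learner must play feasible points on every instance.

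**Theorem 4** (Proof in Appendix E). *Fix $H\in(0,1]$ and $\varepsilon\in(0,1/e]$. There are constants $c,G>0$ and infinitely many $n$ such that the following holds for every $T$ and every randomized algorithm making at most $e^{cn}$ oracle calls.*

*(a) Some feasible set and oblivious adversary force $\mathcal R_{\kappa(H)+\varepsilon}(T)\ge\varepsilon T/2$.*

*(b) Some feasible set and action-aware adversary force $\mathcal R_{(1-H)(1-1/e)+\varepsilon}(T)\ge\varepsilon T/2$.*

*The rewards are revenue objectives with values in $[0,1]$ and $\|\nabla f_t\|\le G$. In round $t$, all users have the same response $H(1-e^{-\lambda_tx})$.*

**Remark 5.** Consequently, no algorithm with $\mathrm{poly}(n,T)$ oracle calls has regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ at a ratio above those of Theorem 1. In contrast, a fixed known response permits the ratio $2\sqrt3-3>0.464$.

The obstruction persists when $\mathcal C$ is given by explicit inequalities.

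**Theorem 5** (Proof in Appendix E). *Assume the Unique Games Conjecture, and fix $H\in(0,1]$ and $\varepsilon\in(0,1/e]$. It is NP-hard to approximate, within a factor $\kappa(H)+\varepsilon$, the maximum over an explicit packing polytope of a convex combination of constantly many explicit revenue objectives with ceiling $H$.*

**Remark 6.** Theorem 1 matches this offline bound: draw each $f_t$ independently from the combination, and output a uniformly random $\mathbf y_t$.

**Remark 7.** The lower bounds concern general submodular revenues, and special revenues can be easier. For an undirected edge in (1), dropout with $\theta=1/2$ has expected value $\frac12w_{ij}\big(1-(1-p)^{B(x_i+x_j)}\big)$. This is concave in $\mathbf x$ and at least half of the edge's revenue. For undirected cuts, dropout with online concave maximization therefore raises the ratio from $0$ (Proposition 2) to at least $1/2$.

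## 5 Conclusion

We determined the optimal ratio for online revenue maximization with changing concave responses over down-closed convex sets. It is $\kappa(H)$ against oblivious and adaptive adversaries, and $(1-H)(1-1/e)$ against action-aware ones. **Drop-RFW** attains both with $O(\sqrt T)$ regret. We also obtained the ratio $3-2\sqrt2$ with one gradient per round, and for all composite objectives. The exact ratios in those two settings, and under bandit feedback, remain open.

## Appendix A. Basic Properties

We use two standard facts. The second goes back to Feldman et al. (2011) and appears in this form in Zhang et al. (2022).

**Lemma 1.** *Let $F\ge0$ be DR-submodular on $[0,1]^n$.*

*(i) If $\mathbf u'\ge\mathbf u$ or $\mathbf u'\le\mathbf u$, then $F(\mathbf u')\le F(\mathbf u)+\langle\nabla F(\mathbf u),\mathbf u'-\mathbf u\rangle$.*

*(ii) For $\mathbf u,\mathbf b\in[0,1]^n$, we have $F(\mathbf u+(\mathbf 1-\mathbf u)\odot\mathbf b)\ge(1-\|\mathbf u\|_\infty)F(\mathbf b)$.*

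*Proof.* Since the gradient is nonincreasing, $F$ is concave along nonnegative directions, which gives (i). For (ii), assume $\mathbf u\ne\mathbf 0$. The function $s\mapsto F(\mathbf b+s(\mathbf 1-\mathbf b)\odot\mathbf u)$ is concave and nonnegative on $[0,1/\|\mathbf u\|_\infty]$. Its value at $1$ is therefore at least $1-\|\mathbf u\|_\infty$ times its value at $0$. ∎

For $\mathbf a=\boldsymbol\psi(\mathbf x)$ and $\mathbf b=\boldsymbol\psi(\mathbf o)$, concavity gives $0\le(1-u_i)b_i\le a_i+\psi_i'(x_i)(o_i-x_i)$. Lemma 1(i) then shows that, for every $\mathbf u\in[0,1]^n$,
$$F(\mathbf u+(\mathbf 1-\mathbf u)\odot\mathbf b)\le F(\mathbf u)+\sum_i[\partial_iF(\mathbf u)]_+\big(a_i+\psi_i'(x_i)(o_i-x_i)\big).\tag{5}$$

**Proof of Proposition 1.** For $i\ne j$ we have $\partial_{ij}f=\psi_i'\psi_j'\,\partial_{ij}F\le0$. Multilinearity gives $\partial_{ii}F=0$, so
$$\partial_{ii}f=\psi_i''\,\partial_iF=(\psi_i''/\psi_i')\,\partial_if.$$
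Hence the Hessian is entrywise nonpositive everywhere exactly when $\nabla f\ge\mathbf 0$ everywhere. ∎

**Proof of Proposition 2.** Write $(1-p)^B=e^{-\lambda}$, and take $\lambda\in\{\Lambda,\Lambda^3,\Lambda^5,\Lambda^7\}$ for some $\Lambda>1$. The four open intervals $(1/(\Lambda\lambda),\Lambda/\lambda)$ are disjoint, so one of them contains no coordinate of $\mathbf y_t$. The adversary picks that $\lambda$, and a unit-weight edge joining two coordinates on the same side of the interval.

The two conversion probabilities are both at most $1/\Lambda$, or both at least $1-e^{-\Lambda}\ge1-1/\Lambda$. In either case $f_t(\mathbf y_t)\le2/\Lambda$.

Some user is an endpoint of at least $2T/3$ of the chosen edges. Investing everything in that user earns at least $\frac23(1-e^{-\Lambda})T$. Taking $\Lambda$ large in terms of $\alpha$ proves the claim. ∎

## Appendix B. Proofs in Section 3.1

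Fix a round and omit $t$. Define
$$\mathbf a=\boldsymbol\psi(\mathbf x),\qquad\mathbf u^{(k)}=\boldsymbol\pi^{(k)}\odot\mathbf a,\qquad F_k=F(\mathbf u^{(k)}),$$
$$d_i^{(k)}=a_i\,\partial_iF(\mathbf u^{(k)}),\qquad e_i^{(k)}=\psi_i'(x_i)\,\partial_iF(\mathbf u^{(k)}).$$
There are $K$ steps of size at most $\theta/K$, so $\mathbf 0\le\boldsymbol\pi^{(k)}\le\theta\mathbf 1$. Let
$$\epsilon_k=\|\hat{\mathbf d}^{(k)}-\mathbf d^{(k)}\|_1+\|\hat{\mathbf e}^{(k)}-\mathbf e^{(k)}\|_1,\qquad\omega_k=\delta(1+\delta)^{-k-1}.$$

**Lemma 2.** *The conditional expected reward of the round is $F_0$. Moreover, $\mathbb E\epsilon_k\le2nV/\sqrt L$ and $\mathbb E\|\mathbf g\|^2\le nV^2$.*

*Proof.* Since $\psi_i(0)=0$, we have $\boldsymbol\psi(\boldsymbol\xi\odot\mathbf x)=\boldsymbol\xi\odot\mathbf a$. Multilinearity gives the first claim.

The function $\partial_iF$ is multilinear and does not depend on coordinate $i$. Hence, for $\boldsymbol\xi\sim\mathrm{Ber}(\boldsymbol\pi^{(k)})$,
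$$\mathbb E\,\partial_if\big((\boldsymbol\xi\odot\mathbf x)|_{i\leftarrow r}\big)=\psi_i'(r)\,\partial_iF(\mathbf u^{(k)}).$$
Also $x_i\,\mathbb E\psi_i'(Ux_i)=a_i$. The samples in line 5 are thus conditionally unbiased for $d_i^{(k)}$ and $e_i^{(k)}$. Their second moments are at most $V^2$, so each average has expected absolute error at most $V/\sqrt L$. The last claim follows from Jensen's inequality and $\sum_k\omega_k\le1$. ∎

**Lemma 3.** *For every outcome of the sampling and every $\mathbf o\in[0,1]^n$,*
$$(1-\theta H)\big(1-(1+\delta)^{-K}\big)f(\mathbf o)\le F_0+\langle\mathbf g,\mathbf o-\mathbf x\rangle+\sum_{k=0}^{K-1}\omega_k\epsilon_k.$$

*Proof.* We have $\|\mathbf u^{(k)}\|_\infty\le\theta H$. Lemma 1(ii) and (5) give
$$(1-\theta H)f(\mathbf o)\le F_k+\sum_i[d_i^{(k)}]_++\langle[\mathbf e^{(k)}]_+,\mathbf o-\mathbf x\rangle.\tag{6}$$
Applying Lemma 1(i) to the downward step from $\mathbf u^{(k)}$ gives
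$$\frac{F_k-F_{k+1}}\delta\ \ge\sum_{i:\,\hat d_i^{(k)}>0}d_i^{(k)}\ \ge\ \sum_i[d_i^{(k)}]_+-\|\hat{\mathbf d}^{(k)}-\mathbf d^{(k)}\|_1.\tag{7}$$
The last inequality holds because a wrong sign at coordinate $i$ costs $|d_i^{(k)}|\le|\hat d_i^{(k)}-d_i^{(k)}|$.

Combining (6), (7) and $\|\mathbf o-\mathbf x\|_\infty\le1$, we obtain
$$(1-\theta H)f(\mathbf o)\le\frac{(1+\delta)F_k-F_{k+1}}\delta+\langle[\hat{\mathbf e}^{(k)}]_+,\mathbf o-\mathbf x\rangle+\epsilon_k.$$
Multiply by $\omega_k$ and sum over $k$. The weights sum to $1-(1+\delta)^{-K}$. The first terms on the right telescope to $F_0-(1+\delta)^{-K}F_K\le F_0$. ∎

**Proof of Theorem 1.** From $\ln(1+\delta)\ge\delta-\delta^2/2$ we get
$$(1+\delta)^{-K}\le e^{-\theta+\theta^2/(2K)}\le e^{-\theta}+\frac1{2K}.$$
So the coefficient in Lemma 3 is at least $\alpha-1/(2K)$. Sum that lemma over $t$, choose $\mathbf o$ optimal in hindsight, and take expectations. Lemma 2 and (2), with $Z=V\sqrt n$, give the bound.

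If $\theta=1$, then $\mathbf y_t=\mathbf x_t$ is determined by the earlier rounds. An action-aware adversary is then an adaptive one. ∎

## Appendix C. Proofs in Section 3.2

**Proof of Theorem 2.** Fix a round and a comparator $\mathbf o$, and condition on the past. Let
$$\mathbf a=\boldsymbol\psi(\mathbf x),\qquad\mathbf u=\boldsymbol\xi\odot\mathbf a,\qquad M=\mathbb EF(\mathbf u),\qquad c_i=\mathbb E[\partial_iF(\mathbf u)]_+.$$
Take expectations in (5). By multilinearity, its left side becomes its value at $\mathbf u=\theta\mathbf a$. Lemma 1(ii) gives
$$(1-\theta H)f(\mathbf o)\le M+\sum_ic_ia_i+\sum_ic_i\psi_i'(x_i)(o_i-x_i).\tag{8}$$

Now set to zero every coordinate of $\mathbf u$ whose partial derivative is positive. Lemma 1(i) and $F\ge0$ yield
$$F(\mathbf u)\ge\sum_i\xi_ia_i[\partial_iF(\mathbf u)]_+.$$
Since $\partial_iF(\mathbf u)$ is independent of $\xi_i$, it follows that $M\ge\theta\sum_ic_ia_i$. The same independence gives $\mathbb Eg_i=\frac\theta{1+\theta}c_i\psi_i'(x_i)$.

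Multiplying (8) by $\theta/(1+\theta)$, we obtain
$$\alpha f(\mathbf o)\le M+\langle\mathbb E\mathbf g,\mathbf o-\mathbf x\rangle.$$
Sum over the rounds and apply (2) with $Z=G$. ∎

## Appendix D. Proofs in Section 3.3

Fix a round, condition on the earlier rounds, and let $M=\mathbb E_{\mathbf X\sim\nu}f(\mathbf X)$. The symbols $A_i,B_i,\mathcal L_i$ refer to the averages in line 6 of Algorithm 3.

**Lemma 4.** *For every fixed $\mathbf o\in[0,1]^n$,*
$$f(\mathbf o)-M\le\mathbb E\sum_i\mathcal L_i(o_i),\qquad\mathbb E\sum_i\nu_i(A_i)\le M,\qquad\mathbb E\sum_i[\nu_i(B_i)]_+\le M+\frac{nG}{\sqrt T}.$$

*Proof.* Consider inner iteration $j$. Given the order, $X_i$ is independent of $(A_i^j,B_i^j)$, since these functions depend only on earlier coordinates. Inside expectations we may therefore average $X_i$ over $\nu_i$.

Replace the coordinates of $\mathbf o$ by those of $\mathbf X$, one at a time in the chosen order. At step $i$, the other coordinates lie between those of $\mathbf X^{i,-}$ and $\mathbf X^{i,+}$. The derivative $\partial_if=\psi_i'\,\partial_iF$ is nonincreasing in the other coordinates, so it lies between $(B_i^j)'$ and $(A_i^j)'$. The step therefore loses at most $A_i^j(o_i)-A_i^j(X_i)$ if $o_i\ge X_i$, and at most $B_i^j(o_i)-B_i^j(X_i)$ otherwise. Sum over $i$, take expectations and average over $j$. This proves the first inequality, because (4) is linear in $(A_i,B_i)$.

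The second inequality follows from $\sum_iA_i^j(X_i)=f(\mathbf X)-f(\mathbf 0)\le f(\mathbf X)$.

For the third, number the coordinates in the chosen order. Let $\beta_i\ge0$ be the value of $f$ at $(X_1,\dots,X_i,1,\dots,1)$. Since $0\le w_1^j\le\dots\le w_n^j\le1$, summation by parts gives
$$\sum_iw_i^jB_i^j(X_i)=\sum_iw_i^j(\beta_i-\beta_{i-1})\le\beta_n=f(\mathbf X).$$
Line 5 is online gradient ascent on $[0,1]$ with rewards $|\nu_i(B_i^j)|\le G$. Comparing it with the fixed actions $0$ and $1$ gives
$$[\nu_i(B_i)]_+\le\frac1T\sum_jw_i^j\,\nu_i(B_i^j)+\frac G{\sqrt T}.$$
Sum over $i$ and take expectations. ∎

**Lemma 5.** *For every $i$ and every outcome of the inner loop:*

*(i) $\mathcal L_i(r)\le\Phi_i(r)+c_i(r-x_i)$ for all $r\in[0,1]$;*

*(ii) $\mu_i(\Phi_i)\le\big(\nu_i(A_i)+[\nu_i(B_i)]_+\big)/\theta$.*

*Proof.* Omit the index $i$. By DR-submodularity of $F$, we can write $A=\tilde A\circ\psi$ and $B=\tilde B\circ\psi$, where $\tilde A$ and $\tilde B$ are concave and $C^1$ on $[0,1]$, and
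$$\tilde A'\ge\tilde B',\qquad\tilde A(0)=0,\qquad\tilde B(\psi(1))=0.$$
These properties survive averaging over $j$. Put $a=\psi(x)$ and $\tilde c=[\tilde A'(a)]_+$, so that $c=\tilde c\,\psi'(x)$.

(i) For $r\le x$ there is equality. For $r>x$, every $Y\sim\nu$ is at most $x$, so
$$\mathcal L(r)-\mathcal L(x)=A(r)-A(x)\le\tilde c\,(\psi(r)-a)\le c\,(r-x).$$

(ii) Let $R\sim\mu$ and $Y\sim\nu$ be independent. For $u\in[0,a)$, define
$$v(u)=\Pr(\psi(R\wedge x)>u),\qquad s(u)=\Pr(\psi(Y)>u)=\theta+\theta^2v(u).$$
All integrals below are over $[0,a]$. We have
$$\mathbb E\mathcal L(R\wedge x)=\int\big(\tilde A'v(1-s)-\tilde B'(1-v)s\big),$$
$$\nu(A)=\int\tilde A's,\qquad\nu(B)=\tilde B(a)-\int\tilde B'(1-s).$$
Concavity of $\psi$ gives $c[x-R]_+\le\tilde c\,(a-\psi(R\wedge x))$, and the right side has mean $\tilde c\int(1-v)$. Hence
$$\Delta:=\mu(\Phi)-\frac{\nu(A)}\theta\le\int\big(-\tilde A'P-\tilde B'(1-v)s+\tilde c\,(1-v)\big),\tag{9}$$
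where $P=s/\theta-v(1-s)$. Using $2\theta+\theta^2=1$, direct expansion gives two further forms:
$$P=(1-v)+v(\theta+s)=\frac{1-s}\theta-(1-v)s.\tag{10}$$
In particular $P\ge0$.

If $\tilde B'(a)\le0$, then $\tilde B(a)\ge\tilde B(\psi(1))=0$ by concavity, and so
$$-\int\tilde B'(1-s)\le\nu(B).\tag{11}$$
We distinguish three cases.

*Case 1: $\tilde A'(a)\le0$.* Then $\tilde c=0$ and $\tilde B'(a)\le0$. Use $\tilde A'\ge\tilde B'$ in (9), followed by the second form in (10) and by (11). This gives
$$\Delta\le-\frac1\theta\int\tilde B'(1-s)\le\frac{\nu(B)}\theta.$$

In the other two cases $\tilde A'(a)>0$, so $\tilde A'\ge\tilde c>0$ on $[0,a]$. The first form in (10) then turns (9) into
$$\Delta\le\int\big(-\tilde A'v(\theta+s)-\tilde B'(1-v)s\big).\tag{12}$$

*Case 2: $\tilde A'(a)>0$ and $\tilde B'(a)\ge0$.* Both derivatives are nonnegative on $[0,a]$, so $\Delta\le0$.

*Case 3: $\tilde A'(a)>0>\tilde B'(a)$.* Put
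$$Q=\frac\theta{1-\theta}(1-s)-(1-v)s=v\Big(s-\frac{\theta^2}{1-\theta}\Big).$$
Since $s\ge\theta\ge\theta^2/(1-\theta)$, we have $0\le Q\le v(\theta+s)$. Therefore $\tilde A'v(\theta+s)\ge\tilde A'Q\ge\tilde B'Q$. By (12) and (11),
$$\Delta\le-\frac\theta{1-\theta}\int\tilde B'(1-s)\le\frac\theta{1-\theta}\,\nu(B)\le\frac{[\nu(B)]_+}\theta.$$
This proves (ii) in all cases. ∎

**Proof of Theorem 3.** Round the best fixed action down to a point $\mathbf o\in\Gamma^n$. This point is feasible, and it loses at most $nG/\sqrt T$ per round. Lemmas 4 and 5 give, in every round,
$$f(\mathbf o)\le\Big(1+\frac2\theta\Big)M+\frac{nG}{\theta\sqrt T}+\mathbb E\sum_i\big(\Phi_i(o_i)-\mu_i(\Phi_i)\big)+\mathbb E\langle\mathbf c,\mathbf o-\mathbf x\rangle.$$

The rewards $\Phi_i$ lie in $[-G,2G]$. Each Hedge therefore has regret at most $3G\sqrt{(T/2)\ln|\Gamma|}$ on every reward sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Also $\|\mathbf c\|\le G\sqrt n$, so (2) applies.

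Sum over $t$ and multiply by $\theta^2=3-2\sqrt2$. Since $\theta^2(1+2/\theta)=1$, we obtain
$$\mathcal R_{\theta^2}(T)\le\theta^2DG\sqrt{nT}+(\theta+\theta^2)nG\sqrt T+3\theta^2nG\sqrt{(T/2)\ln|\Gamma|}.$$
This is at most the stated bound. ∎

## Appendix E. Proofs in Section 4

### E.1 The Hard Objectives

The users are divided into classes with very different investment scales. A rate that is almost linear on the scale of one class saturates on every larger scale.

Let $\gamma=\varepsilon/16$. Choose the following constants in order:

- integers $\ell\ge\gamma^{-2}$ and $q\ge1+1/\gamma$;
- an integer $k$ with $\mathbb E\min\{1,\ \mathrm{Bin}(k,H(1-e^{-\gamma}))/(H\gamma k)\}\ge1-\gamma$;
- a rational $\beta\in(0,1)$ with $\exp(-\gamma^2/(q\beta))\le\gamma$.

Such a $k$ exists by the law of large numbers, since $(1-e^{-\gamma})/\gamma\ge1-\gamma/2$.

There are $2^\ell$ classes $V_1,\dots,V_{2^\ell}$, and class $i$ has scale $\rho_i=\beta^{2^\ell-i}$. It consists of groups $V_{ibv}$ of $k$ users each, indexed by a block $b\in[N]$ and a position $v\in[q]$. Thus $n=Nd$, where $d=2^\ell qk$. Only $N$ grows.

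For a set $S$ of advocates, define
$$g_i(S)=\frac1N\sum_{b=1}^N\Big[1-\prod_{v=1}^q\Big(1-\min\Big\{1,\frac{|S\cap V_{ibv}|}{H\gamma k}\Big\}\Big)\Big].$$
A product of nonnegative, nonincreasing, supermodular functions has the same three properties. Hence $g_i$ is nondecreasing and submodular, with values in $[0,1]$.

For a nonempty subset $W$ of a class $j>i$, define
$$h_{i,W}(S)=g_i(S)\Big(1-\frac{|S\cap W|}{|W|}\Big),$$
and let $h_{i,\emptyset}=g_i$. The marginal value of a user in $V_i$ is a product of two nonnegative nonincreasing functions. That of a user in $W$ is $-g_i(S)/|W|$. Both are nonincreasing in $S$, so $h_{i,W}$ is submodular.

Let $f_{i,W}$ be the revenue objective of $h_{i,W}$ in which every user has the response $\psi^i(x)=H(1-e^{-\gamma x/\rho_i})$. By independence,
$$f_{i,W}(\mathbf y)=\mathcal G_i(\mathbf y)\Big(1-\frac1{|W|}\sum_{w\in W}\psi^i(y_w)\Big),\qquad\mathcal G_i(\mathbf y)=\mathbb E\,g_i(S),\tag{13}$$
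where the second factor is $1$ if $W=\emptyset$. The partial derivatives of $\mathcal G_i$ lie in $[0,1/(Nk\rho_i)]$ on $V_i$ and vanish elsewhere. Thus $\|\nabla f_{i,W}\|\le G:=(q+1)/\rho_1$.

We also need a distribution on pairs $i<j$. Place the classes, in order, at the leaves of a complete binary tree of depth $\ell$. Pick a uniform depth in $\{0,\dots,\ell-1\}$ and a uniform node at that depth. Then pick $i$ and $j$ independently and uniformly below its left and right child, respectively. Set $\bar f=\mathbb E f_{i,V_j}$.

Let $\mathbf m$ equal $\rho_i/q$ on class $i$, and put $\tau=\gamma k\rho_1$. Call $\mathbf y\in[0,1]^n$ *flat* if $\|[\mathbf y-\mathbf m]_+\|_1\le\tau N$.

**Lemma 6.** *If $\mathbf y$ is flat, then:*

*(a) $\bar f(\mathbf y)\le\kappa(H)+4\gamma$;*

*(b) some $(i,W)$ satisfies $f_{i,W}(\mathbf y)\le(1-H)(1-1/e)+4\gamma$.*

*Proof.* By (13) and the derivative bound, $f_{i,W}(\mathbf y)\le f_{i,W}(\mathbf y\wedge\mathbf m)+\gamma$. It therefore suffices to prove both bounds with $3\gamma$ for $\mathbf y\le\mathbf m$. Let $\theta_i\in[0,1]$ be the average of $y_w/m_w$ over $w\in V_i$.

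Let $z_{bv}\le1/q$ be the average of $y_w/\rho_i$ over $V_{ibv}$. Since $\psi^i(x)\le H\gamma x/\rho_i$, the corresponding minimum in $g_i$ has mean at most $z_{bv}$. The groups are independent, $1-z_{bv}\ge e^{-qz_{bv}/(q-1)}$, and $\frac1N\sum_{b,v}z_{bv}=\theta_i$. Jensen's inequality gives
$$\mathcal G_i(\mathbf y)\le1-e^{-q\theta_i/(q-1)}\le1-e^{-\theta_i}+\gamma.\tag{14}$$
For $w\in V_j$ with $j>i$, the choice of $\beta$ gives
$$\psi^i(m_w)\ge\psi^i(\gamma m_w)\ge H(1-\gamma).\tag{15}$$

(a) By concavity and (15), $\psi^i(y_w)\ge H(1-\gamma)\,y_w/m_w$. Together with (13) and (14), this yields
$$f_{i,V_j}(\mathbf y)\le(1-e^{-\theta_i})(1-H\theta_j)+2\gamma.$$
Let $\theta_{\rm L}$ and $\theta_{\rm R}$ be the averages of the $\theta_i$ below the two children of the sampled node. Conditional independence of $i$ and $j$, and Jensen's inequality, give
$$\bar f(\mathbf y)\le\mathbb E\big[(1-e^{-\theta_{\rm L}})(1-H\theta_{\rm R})\big]+2\gamma\le\kappa(H)+\mathbb E|\theta_{\rm L}-\theta_{\rm R}|+2\gamma.$$
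Along a uniform root-to-leaf path, the subtree averages form a martingale in $[0,1]$. Its increments are $\pm(\theta_{\rm L}-\theta_{\rm R})/2$, and their variances sum to at most $1/4$. Hence $\mathbb E(\theta_{\rm L}-\theta_{\rm R})^2\le1/\ell\le\gamma^2$, which proves (a).

(b) If $\theta_2\le\gamma$, then (14) gives $f_{2,\emptyset}(\mathbf y)\le2\gamma$. Otherwise some $w\in V_2$ has $y_w\ge\gamma m_w$. Then (14) and (15) give $f_{1,\{w\}}(\mathbf y)\le(1-1/e)(1-H)+2\gamma$. ∎

### E.2 Proof of Theorem 4

Choose $v_1,\dots,v_N\in[q]$ independently and uniformly. Let $\mathbf o$ equal $\rho_i$ on each group $V_{ibv_b}$, and zero elsewhere. Then $\mathbb E\mathbf o=\mathbf m$. The choice of $k$ gives $\mathcal G_i(\mathbf o)\ge1-\gamma$ for every outcome. Each user receives a nonzero investment with probability $1/q\le\gamma$. Therefore
$$\mathbb Ef_{i,W}(\mathbf o)\ge1-2\gamma\quad\text{for every fixed }(i,W).\tag{16}$$

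Put $R=\tau\sqrt{N/d}$, and define
$$\mathcal C_0=\{\mathbf y\in[0,1]^n:\|[\mathbf y-\mathbf m]_+\|\le R\},\qquad\mathcal C_{\mathbf o}=\mathrm{conv}\big(\mathcal C_0\cup[\mathbf 0,\mathbf o]\big).$$
Both sets are compact, convex and down-closed. By Cauchy–Schwarz, every point of $\mathcal C_0$ is flat. Write $\sigma_{\mathcal K}(\mathbf c)=\sup_{\mathbf y\in\mathcal K}\langle\mathbf c,\mathbf y\rangle$.

**Lemma 7.** *For every fixed $\mathbf c\in\mathbb R^n$, we have $\Pr\big(\sigma_{\mathcal C_{\mathbf o}}(\mathbf c)>\sigma_{\mathcal C_0}(\mathbf c)\big)\le e^{-2\tau^2N/d^2}$.*

*Proof.* By down-closedness we may replace $\mathbf c$ by $[\mathbf c]_+$. The event is then $\langle\mathbf c,\mathbf o\rangle>\sigma_{\mathcal C_0}(\mathbf c)$.

The set $\mathcal C_0$ is the intersection of the cube with $\mathcal K=\{\mathbf y\in\mathbb R^n:\|[\mathbf y-\mathbf m]_+\|\le R\}$, and both have $\mathbf m$ as an interior point. The support function of such an intersection is the infimal convolution of the two support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). Now $\sigma_{\mathcal K}(\mathbf c'')$ equals $\langle\mathbf c'',\mathbf m\rangle+R\|\mathbf c''\|$ for $\mathbf c''\ge\mathbf 0$, and is infinite otherwise. Hence there is a fixed decomposition $\mathbf c=\mathbf c'+\mathbf c''$ with $\mathbf c''\ge\mathbf 0$ and
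$$\sigma_{\mathcal C_0}(\mathbf c)=\sigma_{[0,1]^n}(\mathbf c')+\langle\mathbf c'',\mathbf m\rangle+R\|\mathbf c''\|.$$

Since $\mathbf o$ lies in the cube, the event implies $\langle\mathbf c'',\mathbf o-\mathbf m\rangle>R\|\mathbf c''\|$. Let $\mathbf c''_b$ be the restriction of $\mathbf c''$ to the $d$ users with block index $b$. The blocks contribute independently to $\langle\mathbf c'',\mathbf o\rangle$, and the contribution of block $b$ lies in $[0,\|\mathbf c''_b\|_1]$. Since $\sum_b\|\mathbf c''_b\|_1^2\le d\|\mathbf c''\|^2$, Hoeffding's inequality bounds the probability by $e^{-2R^2/d}$. ∎

**Proof of Theorem 4.** For (a), the adversary draws each $f_t=f_{i,V_j}$ independently from the tree distribution. For (b), it answers a flat $\mathbf y_t$ with the objective from Lemma 6(b), and any other action with $f_{1,\emptyset}$. Let $\alpha_0$ be $\kappa(H)$ in case (a) and $(1-H)(1-1/e)$ in case (b). Put $\alpha=\alpha_0+\varepsilon\le1$.

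First run the algorithm on $\mathcal C_0$, with fixed tie-breaking. This run is independent of $\mathbf o$, and all its actions are flat. Lemma 6 and (16) give
$$\mathbb E[\alpha f_t(\mathbf o)-f_t(\mathbf y_t)]\ge\alpha(1-2\gamma)-\alpha_0-4\gamma\ge\varepsilon-6\gamma.$$

Suppose an oracle call $\varphi$ in this run is answered by $\mathbf z$. Then $\mathbf z$ maximizes $\langle\nabla\varphi(\mathbf z),\cdot\rangle$ over $\mathcal C_0$. Unless the event of Lemma 7 occurs for $\nabla\varphi(\mathbf z)$, it also maximizes this linear function over $\mathcal C_{\mathbf o}$. By concavity, it then maximizes $\varphi$ over $\mathcal C_{\mathbf o}$.

Let the oracle for $\mathcal C_{\mathbf o}$ return the answer for $\mathcal C_0$ whenever that answer is valid, and take $c=\tau^2/d^3$. By a union bound, the two runs with the same random choices coincide except with probability $e^{cn}e^{-2cn}$. For large $N$ this is at most $\gamma$.

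The quantity $\alpha f_t(\mathbf o)-f_t(\mathbf y_t)$ lies in $[-1,1]$. Its expectation in the run on $\mathcal C_{\mathbf o}$ is therefore at least $\varepsilon-8\gamma=\varepsilon/2$. Sum over $t$. By averaging, we can fix $\mathbf o$, and in case (a) also the reward sequence, so that the expected regret is at least $\varepsilon T/2$. ∎

### E.3 Proof of Theorem 5

We use the following theorem of Bansal and Khot (2010). Assume the Unique Games Conjecture, and fix $q\ge2$ and $\zeta>0$. Given a $q$-uniform hypergraph with vertex set $U$, it is NP-hard to distinguish between the following cases.

- **Yes:** there are disjoint sets $U_1,\dots,U_q\subseteq U$, each of size at least $(1-\zeta)|U|/q$, and each meeting every edge in at most one vertex.
- **No:** every vertex set that contains no edge has size at most $\zeta|U|$.

Choose $\zeta$ so that $d\zeta/(1-\zeta)\le\tau$ and $(q+1)\zeta\le\gamma$. Compute a maximal matching of the hypergraph. The unmatched vertices contain no edge, so if there are more than $\zeta|U|$ of them we answer Yes. Otherwise delete them, together with the edges that meet them.

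Use the $N$ matching edges as the blocks of Section E.1, and their vertices as the positions. Then $(1-\zeta)|U|/q\le N\le|U|/q$, and each remaining vertex has one group of users in every class.

Define $\mathcal C$ by $\mathbf y\ge\mathbf 0$ and the following constraints. For each class $i$, each remaining edge, and each choice of one class-$i$ user from each vertex of that edge, the $q$ chosen coordinates sum to at most $\rho_i$. This is a packing polytope of polynomial size, contained in $[0,1]^n$. The objective is $\bar f$.

*No case.* Let $\mathbf y\in\mathcal C$ and fix a class. The vertices having a user with $y_w>m_w$ in this class contain no edge, since such an edge would violate a constraint. Hence
$$\|[\mathbf y-\mathbf m]_+\|_1\le2^\ell k\zeta|U|\le\frac{d\zeta N}{1-\zeta}\le\tau N.$$
Lemma 6(a) gives $\max_{\mathcal C}\bar f\le\kappa(H)+4\gamma$.

*Yes case.* In each class $i$, invest $\rho_i$ in every user of the remaining vertices of $U_1$. This point is feasible. At least $(1-(q+1)\zeta)|U|/q\ge(1-\gamma)N$ vertices of $U_1$ remain, and they lie in distinct blocks. Thus $\mathcal G_i\ge(1-\gamma)^2$ for every $i$. At most a $1/q$ fraction of each class receives an investment, so (13) gives $\max_{\mathcal C}\bar f\ge(1-\gamma)^3\ge1-3\gamma$.

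Since $(\kappa(H)+\varepsilon)(1-3\gamma)>\kappa(H)+4\gamma$, a $(\kappa(H)+\varepsilon)$-approximation distinguishes the two cases. ∎
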